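# Finite-State Average Reward Reinforcement Learning without a Diameter Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning algorithms for the average reward criterion either keep counters that grow without bound, or are told in advance how slow the environment can be. We show that neither is necessary. For every $S$, $A$ and $\varepsilon$, we construct one time-invariant finite-state controller that is $\varepsilon$-optimal in *every* communicating Markov decision process (MDP) with $S$ states and $A$ actions, whatever its diameter $D$. It stores $S\log_2A+\log_2(1/\varepsilon)+O(\log(S\log_2 A))$ bits, which is optimal up to a constant factor. A second controller, with polynomially many bits, has regret at most $\varepsilon T+\mathrm{poly}(S,A,1/\varepsilon)\,D^2$ at every horizon $T$, and no finite-state controller can improve the exponent 2. Finally, we locate the limits of such learning. The guarantee can be made almost sure on ergodic MDPs but not on communicating MDPs, and on unichain MDPs it fails even in expectation.

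## Introduction

Animals and machines learn with a fixed amount of memory, in environments whose time scales they are not told. Robbins (1956) asked how well a bandit can be played with finite memory, and Cover and Hellman (1970) characterized the best time-invariant rules for two arms. For MDPs, Křetínský, Pérez, and Raskin (2018) gave finite-memory learners with near-optimal average reward. These are built from the support of the transition kernel and a lower bound on its nonzero entries.

Learners that need no such knowledge keep visit counts (Jaksch, Ortner, and Auer 2010; Boone and Zhang 2024) or estimate the diameter (Tuynman, Degenne, and Kaufmann 2024). For them, no fixed number of bits serves all MDPs of a given size. To our knowledge, it has remained open whether a learner can do without both the prior knowledge and the unbounded memory. We show that it can, and we determine the price in memory and in time.

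A three-state example shows the difficulty. State 0 pays $1/2$, and there the agent may *stay* or *go* to state 1. State 1 pays 1 and moves to state 2 with probability $p$ per step. State 2 pays 0 and moves to state 0 with probability $q$ per step. For any fixed discount factor, *go* looks better once $p$ is small. Its average reward, however, is

$$\rho^{\mathrm{go}}=\frac12+\frac{1/p-1/q}{2\,(1+1/p+1/q)} .$$

The agent must therefore compare two waiting times, both of which may exceed anything it can count. Our controllers use rare events of the environment as coins, and assemble from them a clock that runs as slowly as the environment does.

## Learning with Optimal Memory

First, we fix the model. An MDP has a known state set $\mathcal S=\{1,\dots,S\}$ and $A$ actions, with $S,A\ge2$. Its transition kernel and its reward distributions on $[0,1]$ are unknown. A *policy* is a map from states to actions. The *diameter* $D$ is the maximum, over pairs of states, of the minimal expected travel time. The MDP is *communicating* if $D<\infty$, *ergodic* if every policy induces an irreducible chain, and *unichain* if every policy induces a single recurrent class. We write $\rho^*$ for the optimal average reward, and $\rho^\pi(s)$ for the average reward of $\pi$ from $s$.

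A *controller* with $M$ memory states consists of an initial memory distribution, an action kernel $\alpha(a\mid m,s)$ and an update kernel $U(m'\mid m,s,a,r,s')$. It follows a single trajectory, with no resets and no access to the time. Its $\log_2M$ bits hold everything that it carries from one step to the next. Its regret is

$$\mathrm{Reg}(T)=T\rho^*-\mathbb E\sum_{t=1}^Tr_t .$$

It is *$\varepsilon$-optimal* in an MDP if $\lim_T\mathrm{Reg}(T)/T\le\varepsilon$ from every initial state. Throughout, $0<\varepsilon\le1/2$, and $O(\cdot)$ hides absolute constants.

**Theorem 1 (Universal Finite-State Controller).** *For all $S,A,\varepsilon$ and $\delta\in(0,1]$, there is a controller with*

$$O\!\left(A^S\,S^5\,\frac{S\ln A+\ln(1/\delta)}{\varepsilon}\right)$$

*memory states that, in every communicating MDP, commits to a policy $\pi$ after finite expected time. The loss $\rho^*-\min_s\rho^\pi(s)$ has mean at most $\varepsilon$, and exceeds $\varepsilon$ with probability at most $\delta$. In particular, the controller is $\varepsilon$-optimal.*

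*Proof.* See Appendix A.3.

## Polynomial-Time Learning with Exit Options

Next, we bound the learning time. The controller of Theorem 1 travels by taking random actions, which can be very slow. Consider a line of states in which one action advances with probability $p$ and another returns to the start. The diameter is at most $S/p$, but random actions need on the order of $p^{-(S-1)}$ steps to reach the end.

Our second controller learns how to travel. It builds a library of options (Sutton, Precup, and Singh 1999), each of which leaves a set of states quickly. Options that exit a region appear in Hauskrecht et al. (1998), and navigation skills are acquired incrementally in Lim and Auer (2012). The new obstacle is that the controller cannot time a candidate option, and so cannot tell when to give up on it. We overcome this with a hierarchy of clocks, each of which terminates the trials of the next.

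**Theorem 2 (Quadratic Learning Time).** *For all $S,A,\varepsilon$, there is a controller with $O(S^4A\ln(A/\varepsilon))$ bits such that, in every communicating MDP, from every initial state and for every $T$,*

$$\mathrm{Reg}(T)\le\varepsilon T+O\!\left(\frac{S^4A\ln(A/\varepsilon)}{\varepsilon}\right)D^2 .$$

*Proof.* See Appendices A.4 and A.5.

## Almost-Sure Guarantees

Both controllers eventually commit, so an unlucky run keeps a poor policy forever. Simply relearning from time to time does not fix this, because a rarely chosen policy may be slow enough to occupy almost all of the time. In ergodic MDPs we can cancel this effect exactly, by accepting each policy with probability inversely proportional to its own time scale.

**Theorem 3 (Almost-Sure Learning).** *For all $S,A,\varepsilon$, there is a controller with $O(S\log A+\log(1/\varepsilon))$ bits such that, in every ergodic MDP, $\lim_T\frac1T\sum_{t\le T}r_t\ge\rho^*-\varepsilon$ with probability one.*

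*Proof.* See Appendix A.6.

## Lower Bounds

Finally, we show that the order of the memory, the exponent of $D$, and the classes of MDPs in these theorems are forced.

**Theorem 4 (Limits of Finite Memory).**

*(a) Let $S\ge3$ and $\varepsilon\le1/8$. A controller that is $\varepsilon$-optimal in every communicating MDP has*

$$M\ge\max\{(1-\varepsilon)A^{S-2},\ 1/(24S\varepsilon)\}.$$

*In the remaining parts, $S=3$ and $A=2$.*

*(b) For every controller there is a $c>0$ such that, for all large $D$, some MDP of diameter $D$ has $\mathrm{Reg}(T)\ge T/25$ at a horizon $T\ge cD^2$.*

*(c) For $\varepsilon<1/4$, no controller is $\varepsilon$-optimal in every unichain MDP.*

*(d) For $\varepsilon<1/2$, no controller earns average reward at least $\rho^*-\varepsilon$ almost surely in every communicating MDP.*

*Proof.* See Appendix A.7.

By Theorem 1 and part (a), the memory needed is $\Theta(S\log A+\log(1/\varepsilon))$ bits. For fixed $S$ and $A$, it is $\Theta(1/\varepsilon)$ states.

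Part (b) uses the introductory example with $p/q\in\{1/3,3\}$. With an unbounded counter, an agent could time $O(\log(1/\varepsilon))$ excursions and then commit, for regret $\varepsilon T+O(D\log(1/\varepsilon))$. On these instances, finite memory raises the learning time from linear to quadratic in $D$.

## Conclusion and Future Work

A fixed finite automaton can learn near-optimal behavior in all communicating MDPs of a given size, however slow they are. It needs little more memory than it takes to store one policy, and the best achievable learning time is quadratic in the diameter. These two optima are attained by different controllers, and we do not know whether one controller can attain both. We have not optimized the powers of $S$, and we do not charge for computation between steps. Making the updates computationally efficient is a natural next question.

## Appendix

We describe controllers as programs with finitely many finite registers. Whatever a program computes between two steps is absorbed into the kernel $U$.

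### A.1 Tasks, Queries and Clocks

We use two standard facts (Puterman 1994; Bertsekas and Tsitsiklis 1991). The first is that in a communicating MDP with mean rewards $r(s,a)$, the equation

$$\rho+h(s)=\max_a\Big\{r(s,a)+\sum_{s'}P(s'\mid s,a)h(s')\Big\}\tag{1}$$

has a solution with $\rho=\rho^*$. Applying (1) along a fastest route from $s$ to $z$ gives $h(s)\ge h(z)-D$. Hence $\mathrm{sp}(h):=\max h-\min h\le D$.

The second is that for $V\subsetneq\mathcal S$, one policy minimizes the expected time to leave $V$ from all states of $V$ at once, among all history-dependent randomized strategies. Let $f(V)$ be the largest of these minimal times, with $f(\emptyset)=0$. Then $f(V)\le D$ and $\max_zf(\mathcal S\setminus\{z\})=D$.

**Tasks.** The *task of $\mathcal S$* is the MDP itself. For $\emptyset\ne W\subsetneq\mathcal S$, the *task of $W$* merges all states outside $W$ into one absorbing state. A step pays 1 if it ends in that state, and 0 otherwise. In this task, (1) holds with $\rho=1$, with $h=0$ at the absorbing state, and with $h(y)$ equal to one minus the minimal expected exit time from $y$. Thus $\mathrm{sp}(h)\le f(W)$. Every task has at most $S$ states.

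**Queries.** Fix a number $B\ge1$. A *query* $(y,\pi,V)$, with $y\in V$, runs $\pi$ from $y$. It stops after each step with probability $1/B$, and also as soon as the state leaves $V$. Its answer is the final state and the last reward.

A controller answers a query by first travelling to $y$. By the Markov property, the distribution of the answer does not depend on anything that happened earlier. A query with $V=W$ simulates a block of steps of the task of $W$, whose length is geometric on $\{1,2,\dots\}$ with mean $B$. Blocks that start in the absorbing state need no query.

**Clocks.** A *clock* is a program with $n$ internal states. In one *tick* it makes at most $S$ queries, and then either moves to an internal state or *rings*. It is therefore an absorbing Markov chain whose transition probabilities depend on the MDP. Its *scale* $H$ is the expected number of ticks until it rings, maximized over starting states. All our clocks have finite scale.

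### A.2 Testing a Policy against a Clock

Fix a task, a clock and $\eta\in(0,1)$, and put $\theta=\eta/(Sn)$. A *probe* at an internal state $x$ starts the clock at $x$ and ticks until it returns to $x$ or rings. The probe *succeeds* if the clock rings and an independent coin of bias $\theta$ shows heads.

A *test of $\pi$ from $s$* places a token at $s$. For each internal state $x$ in turn, it repeats the following until a probe succeeds: advance the token by one block under $\pi$, then probe at $x$. Its output is the last reward collected by the token. Let $\Lambda$ be the number of steps of the token, and let $u^\pi(s)$ be the expected output.

Finite automata use rare events in place of counters already in Freivalds (1981). Part (b) below adapts the usual reduction from average to discounted reward (Wang, Wang, and Yang 2022) to a horizon supplied by the environment.

**Lemma 1.** *Suppose that $\mathrm{sp}(h)\le SBH$.*

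*(a) $\mathbb E\Lambda\le BnH/\theta$, and a test makes at most $(S+1)nH/\theta$ queries in expectation.*

*(b) $u^\pi\le\rho+\eta$ for every $\pi$, and $u^{\pi^*}\ge\rho-\eta$ for a policy $\pi^*$ attaining the maxima in (1).*

*(c) From any state, the expected reward of $\pi$ over $T$ steps is at least $T\min_su^\pi(s)-\mathbb E\Lambda$.*

*Proof.* Let $g(x)$ be the expected number of visits to $x$ by the clock started at $x$, counting the start. Then $g(x)\le H$. The expected number of visits to $x$ from any start is at most $g(x)$, so $\sum_xg(x)\ge H$. A probe at $x$ succeeds with probability $\theta/g(x)$.

A geometric sum of independent geometric variables is geometric. Hence $\Lambda$ is a sum of independent geometric variables with parameters $\theta/(Bg(x))$. It is independent of the token's path, so

$$u^\pi=\sum_{\ell\ge1}\Pr(\Lambda=\ell)\,P_\pi^{\ell-1}r_\pi .$$

At each $x$, the token makes $g(x)/\theta$ blocks in expectation. The probes at $x$ wait for $1/\theta$ rings in expectation, each of which takes at most $H$ ticks in expectation. This proves (a).

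A geometric variable with parameter $\lambda$ is at total variation distance $\lambda$ from its shift by one. Adding an independent variable does not increase this distance. Since $\max_xg(x)\ge H/n$, the distance between $\Lambda-1$ and $\Lambda$ is at most $\theta n/(BH)$.

By (1), $r_\pi\le\rho+h-P_\pi h$, with equality for $\pi^*$. Therefore

$$u^\pi-\rho\le\sum_{\ell\ge0}\big[\Pr(\Lambda-1=\ell)-\Pr(\Lambda=\ell)\big]P_\pi^\ell h,$$

again with equality for $\pi^*$. The right side has absolute value at most $\mathrm{sp}(h)\,\theta n/(BH)\le\eta$. This proves (b).

Finally, since rewards lie in $[0,1]$,

$$\sum_{t<T}P_\pi^tu^\pi=\mathbb E\sum_{t=\Lambda-1}^{\Lambda+T-2}P_\pi^tr_\pi\le\sum_{t<T}P^t_\pi r_\pi+\mathbb E\Lambda,$$

which gives (c). ∎

Let $\bar u(\pi)$ be the mean of $u^\pi$ over the states of the task, and let $\bar u_{\max}=\max_\pi\bar u(\pi)$. By (b), $\bar u_{\max}\ge\rho-\eta$, and the numbers $\rho+\eta-u^\pi(s)$ are nonnegative. Bounding their maximum by their sum gives

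$$\rho-\min_su^\pi(s)\le S\big(2\eta+\bar u_{\max}-\bar u(\pi)\big).\tag{2}$$

### A.3 Proof of Theorem 1

Take $B=1$, and answer queries by playing uniformly random actions until the required state is reached. Random actions induce an irreducible chain, so this takes finite expected time.

The clock has internal states $(y,z)$ with $y\ne z$. A tick moves $y$ by one step under a uniformly random action, and rings if the step ends at $z$. Its scale is the largest hitting time under random actions. Thus $H\ge D\ge\mathrm{sp}(h)$, and Lemma 1 applies. Set

$$\eta=\frac{\varepsilon}{4S},\qquad k=\Big\lceil\frac{4S}{\varepsilon}\big(S\ln A+\ln(1/\delta)\big)\Big\rceil .$$

We select a policy by waiting for a run of successes, as is usual in finite-memory testing (Hellman and Cover 1970). The controller draws a uniformly random policy $\pi$ and tests it repeatedly, each time from a uniformly random state. A test with output $r$ is *passed* with probability $(1+r)/2$. After a failure, the controller draws a new policy. After $k$ consecutive passes, it commits to $\pi$. At most $2^k$ policies are drawn in expectation, so it commits after finite expected time.

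Put $w(\pi)=(1+\bar u(\pi))/2\in[1/2,1]$. The final policy has distribution $\nu(\pi)\propto w(\pi)^k$. Hence

$$\nu(\pi)\le\Big(\frac{w(\pi)}{\max w}\Big)^k\le\exp\Big(-\frac k2\big(\bar u_{\max}-\bar u(\pi)\big)\Big).\tag{3}$$

Take logarithms and average over $\nu$, whose entropy is at most $S\ln A$. This gives

$$\mathbb E[\bar u_{\max}-\bar u(\pi)]\le \frac{2S\ln A}{k}\le\frac{\varepsilon}{2S}.$$

By Lemma 1(c) and (2), the loss of $\pi$ is at most $\varepsilon/2+S(\bar u_{\max}-\bar u(\pi))$. Its mean is therefore at most $\varepsilon$. By (3), it exceeds $\varepsilon$ with probability at most $A^Se^{-k\varepsilon/(4S)}\le\delta$.

The registers hold the policy, the number of passes, the token, the probed state $(y,z)$, the clock's current first coordinate, and a program counter. This makes $O(A^SkS^4)$ memory states. ∎

### A.4 Nested Clocks

In this subsection and the next, put

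$$\Gamma=S^2\ln(A/\varepsilon),\qquad d=1+D/B .$$

The letter $C$ denotes numbers of size $e^{O(\Gamma)}$ that depend only on $S,A,\varepsilon$. In particular, they depend neither on the MDP nor on $B$.

**Lemma 2.** *Let $\emptyset\neq W\subseteq\mathcal S$. There is a clock with $O(S^2\log A)$ bits, whose queries all start in $W$, such that $H\le Cd$ and the task of $W$ has $\mathrm{sp}(h)\le SBH$.*

*Proof.* Let $k=\min(|W|,S-1)$. We define clocks $\mathcal C_0,\dots,\mathcal C_k$. The clock $\mathcal C_0$ rings at its first tick.

The clock $\mathcal C_j$ goes through the $j$-element subsets $V\subseteq W$ in a fixed order. For each $V$ it runs trials until one succeeds, and after the last $V$ it rings. A *trial* proceeds as follows.

1. Draw a uniform state $y\in V$ and a uniform policy $\pi$ on $V$. Place a token at $y$ and start a fresh copy of $\mathcal C_{j-1}$.
2. In each tick, advance the token by one query under $\pi$ with stopping set $V$, unless it has already left $V$. Then tick $\mathcal C_{j-1}$.
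3. End the trial when $\mathcal C_{j-1}$ rings. It succeeds if the token has left $V$.

Each level stores $V$, $\pi$ and the token, which takes $O(S\log A)$ bits. A tick of $\mathcal C_j$ makes at most $j$ queries.

Let $t_j$ be the mean duration of a fresh $\mathcal C_j$, let $H_j$ be its scale, and let $q(V)$ be the success probability of a trial. The upper bound below shows, inductively, that $q(V)>0$. By Wald's identity,

$$t_j=\sum_{V\subseteq W,\ |V|=j}\frac{t_{j-1}}{q(V)}\ \ge\ t_{j-1}.\tag{4}$$

From any internal state, $\mathcal C_j$ finishes its current trial and then performs at most a fresh run. So $H_j\le H_{j-1}+t_j$, and by induction $t_j\le H_j\le(j+1)t_j$.

*The clock is slow enough.* We show by induction that $f(V)\le jBt_j$ for all $V\subseteq W$ with $|V|=j$. The case $j=0$ is trivial. For $j\geq1$, consider the strategy that repeats the following round until it has left $V$.

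Draw $(y,\pi)$ as in a trial. Leave $V\setminus\{y\}$ optimally, which ends at $y$ or outside $V$, and takes at most $(j-1)Bt_{j-1}$ steps in expectation. Then run $\pi$ for an independent number of blocks, distributed as the duration of $\mathcal C_{j-1}$.

A round has expected length at most $jBt_{j-1}$, and leaves $V$ with probability at least $q(V)$. By (4), $f(V)\le jBt_{j-1}/q(V)\le jBt_j$.

Taking $j=k$ gives $f(W)\le SBH_k$ if $W\ne\mathcal S$, and $D\le SBH_k$ if $W=\mathcal S$. In both cases $\mathrm{sp}(h)\le SBH_k$.

*The clock is fast enough.* Fix $V$ and its optimal exit policy. Let $N_y$ be the number of queries that this policy needs to leave $V$ from $y$. Every step before the exit ends a query with probability $1/B$, so $\mathbb EN_y\le d$.

For an integer $\ell\ge1$, let $a=\max_y\Pr(N_y\le\ell)$. The Markov property gives $\Pr(N_y>i\ell)\ge(1-a)^i$. Hence $d\ge\ell\sum_{i\ge1}(1-a)^i$, that is, $a\ge\ell/(\ell+d)$.

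Let $L$ be the duration of a fresh $\mathcal C_{j-1}$. It is independent of the token, so

$$q(V)\ge\frac1{SA^S}\,\mathbb E\frac L{L+d}.$$

Since $\mathbb E(L-i)^+\le H_{j-1}\Pr(L>i)$, we have

$$\mathbb EL^2\le2\sum_{i\ge0}\mathbb E(L-i)^+\le2H_{j-1}t_{j-1}\le2St_{j-1}^2 .$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\frac L{L+d}\ge\frac{(\mathbb EL)^2}{\mathbb E[L(L+d)]}\ge\frac{t_{j-1}}{2St_{j-1}+d}.$$

Substituting into (4) gives $t_j\le S(2A)^S(2St_{j-1}+d)$. As $t_0=1\le d$, it follows that $t_j\le(3S^2(2A)^S)^jd$. Hence $H_k\le Cd$, and $\mathcal C_k$ is the required clock. ∎

### A.5 Proof of Theorem 2

Set $\delta=\varepsilon/(28S)$ and $\eta=\delta/(4S)$.

**The learner of a set $W$.** This program works on the task of $W$, with the clock of Lemma 2. It tests each policy $\lceil\eta^{-2}\ln(2A^S/\delta)\rceil$ times from uniformly random states, and randomly rounds each output to a bit with the same mean. It keeps the policy $\pi$ with the largest count.

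If $W=\mathcal S$, it returns $\pi$. Otherwise it simulates $\pi$ from $x=\min W$ until the first state $y\notin W$. It then returns the edge $x\to y$, labelled with the option "follow $\pi$ until $W$ is left". The learner uses $O(\Gamma)$ bits, and all its queries start in $W$.

By Hoeffding's inequality, with probability at least $1-\delta$ all empirical means are within $\eta$ of $\bar u$. In that case (2) gives

$$\min_su^\pi(s)\ge\rho-\delta .\tag{5}$$

By Lemmas 1 and 2, the selection makes at most $Cd$ queries in expectation, and $\mathbb E\Lambda\le CBd=C(D+B)$.

For $W\ne\mathcal S$, the number $u^\pi(s)$ is the probability of leaving $W$ within $\Lambda$ steps. If (5) holds, Markov's inequality shows that $\pi$ leaves $W$ within $4\mathbb E\Lambda$ steps with probability at least $1/4$, from every state of $W$. The option then has expected duration at most $16\,\mathbb E\Lambda\le C(D+B)$. The final simulation then also makes at most $Cd$ queries in expectation.

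Say that the learner *fails* if one of the following occurs:

- its policy violates (5);
- it makes more than $C_1d$ queries;
- it returns an edge $x\to y$ whose option, started at $x$, ends at $y$ with probability below $\delta/S$.

Choose $C_1=e^{O(\Gamma)}$ by Markov's inequality, so that the second event is the first to occur with probability at most $\delta$. The landing states in the third event have total probability at most $\delta$. So a learner fails with probability at most $3\delta$.

**The controller.** The controller stores a directed graph $\mathcal G$ on $\mathcal S$, initially without edges. A *sink* is a strongly connected component with no outgoing edge. For each sink $W$, it stores the learner of $W$, suspended at its next query. It repeats the following *attempt*.

1. Choose a sink $W$ reachable in $\mathcal G$ from the current state. Choose a simple path to the start state of the pending query of $W$.
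2. Execute the options along the path. If one of them ends anywhere other than the head of its edge, abandon the attempt.
3. On arrival, answer the query and advance the learner.

When a learner returns an edge, the edge is added to $\mathcal G$, and a learner is created for the new sink if there is one. The other sinks are unaffected. When the learner of $\mathcal S$ returns a policy, the controller commits to it.

Strongly connected components only merge. Hence any two sets that are ever sinks are nested or disjoint, and there are fewer than $2S$ of them. A set never becomes a sink again after it gains an outgoing edge. So there are fewer than $2S$ learners and edges in total, and the controller needs $O(S\Gamma)$ bits.

**Regret.** Answers to queries have the same distribution however the learners are interleaved. Each learner's run is therefore distributed as an initial part of a run in isolation, and some learner fails with probability at most $6S\delta$.

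Let $\sigma$ be the first time at which the controller commits or a learner fails. Before $\sigma$, each attempt reaches step 3 with conditional probability at least $(\delta/S)^S$, and has conditional expected length at most $C(D+B)$. At most $2S(C_1d+1)$ queries are answered up to time $\sigma$. Therefore

$$\mathbb E\sigma\le Cd(D+B)=C(D+B)^2/B .$$

After a commitment without failure, (5) and Lemma 1(c) bound the remaining regret by $\delta T+C(D+B)$. Since $(6S+1)\delta\le\varepsilon/4$, there is a number $1\le C_0\le e^{O(\Gamma)}$, independent of $B$ and of the MDP, such that

$$\mathrm{Reg}(T)\le\varepsilon T/4+C_0(D+B)^2/B .$$

We now choose $B=2C_0$ and obtain, from every initial state,

$$\mathrm{Reg}(T)\le\varepsilon T/4+D^2+4C_0^2 .\tag{6}$$

**Removing the constant.** The last term of (6) is exponential in $S$, but it does not depend on the MDP. We absorb it by delaying the controller for $T_0=\lceil16C_0^2/\varepsilon\rceil$ steps. During these steps we run UCRL2, with confidence parameter $\varepsilon/4$ and rewards randomly rounded to bits. Its state consists of a policy and $O(S^2A)$ counts of size at most $T_0$, which takes $O(S^2A\Gamma)$ bits.

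Theorem 2 of Jaksch, Ortner, and Auer (2010) states that, with probability at least $1-\varepsilon/4$, its regret after $T>1$ steps is at most $34DS\sqrt{AT\ln(4T/\varepsilon)}$. Using $a\sqrt T\le\varepsilon T/4+a^2/\varepsilon$, its expected regret for $T\le T_0$ is at most

$$\varepsilon T/2+34^2D^2S^2A\ln(4T_0/\varepsilon)/\varepsilon .$$

For $T>T_0$, we have $4C_0^2\le\varepsilon T/4$, so by (6) the remaining steps add at most $\varepsilon T/2+D^2$. Since $\ln(4T_0/\varepsilon)=O(\Gamma)$, the theorem follows. ∎

### A.6 Proof of Theorem 3

A *tour* of $\pi$ starts at state 1 and follows $\pi$ until it has visited $2,3,\dots,S,1$ in this order. Let $\tau_\pi$ be its mean length, which is finite in an ergodic MDP. By the triangle inequality, all expected hitting times under $\pi$ are at most $\tau_\pi$. Successive tours are independent, so by the renewal reward theorem a tour has expected reward $\tau_\pi\rho^\pi$.

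**Lemma 3.** *Given $\pi$, a program with $O(\log S)$ further bits can toss a coin of bias exactly $1/\tau_\pi$ in finite expected time.*

*Proof.* Let $Q$ be the Markov chain on pairs (current state, next target) that is generated by repeated tours. The pair $(1,2)$ is reachable from every pair, so $Q$ has a unique stationary distribution $\mu$. By the renewal theorem, a step from a $\mu$-distributed pair completes a tour with probability $1/\tau_\pi$. Steps of $Q$ can be simulated as in A.3, so it suffices to sample from $\mu$.

Exact sampling from an unknown chain goes back to Asmussen, Glynn, and Thorisson (1992) and Lovász and Winkler (1995). We use the read-once method of Wilson (2000).

Let $R=((I+Q)/2)^{S^2}$, whose column $(1,2)$ is positive. Draw random maps $F$ with independent values $F(y)\sim R(y,\cdot)$. Such a map is constant with some probability $\beta>0$. Let $\nu$ be the distribution of the value of a constant map, and let $R'$ be the transition kernel of a nonconstant map. Then $\mu=\mu R=\beta\nu+(1-\beta)\mu R'$, and so

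$$\mu=\sum_{i\ge0}\beta(1-\beta)^i\,\nu R'^{\,i}.$$

To sample from this mixture, wait for a constant map and take its value. Apply the subsequent maps to it, stopping just before the next constant one. Each map can be generated one value at a time. We keep only its first value, whether all values so far agree, and the image of the current pair. ∎

Let $\mathsf{Prep}$ be the following program, which starts at state 1. It selects $\pi$ as in Theorem 1, with accuracy $\varepsilon/2$ and $\delta=1$. It then tosses the coin of Lemma 3, and walks back to state 1. Its expected length $N$ is finite.

Put $K=\lceil8/\varepsilon\rceil$. One *cycle* of the controller begins by running $\mathsf{Prep}$. On tails, the cycle ends. On heads, the controller keeps $\pi$ and simulates a fresh copy of $\mathsf{Prep}$, solely as a timer. For each step of that copy, it does the following.

1. Play $K$ tours of $\pi$.
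2. Follow $\pi$ to the stored environment state of the copy. Execute one step of the copy and store the outcome.
3. Follow $\pi$ back to state 1.

The cycle ends when the copy finishes.

Given $\pi$, heads has probability $1/\tau_\pi$, and the copy lasts $N$ steps in expectation. Each of these steps takes expected time at most $(K+3)\tau_\pi$, and earns expected reward at least $K\tau_\pi\rho^\pi$. The factors $\tau_\pi$ cancel. So a cycle has expected length at most $(K+4)N$, and expected reward at least $KN\,\mathbb E\rho^\pi$.

After an initial walk to state 1, the cycles are independent and identically distributed. The average reward therefore converges almost surely to a limit that is at least

$$\frac K{K+4}\,\mathbb E\rho^\pi\ \ge\ \rho^*-\frac\varepsilon2-\frac4K\ \ge\ \rho^*-\varepsilon .$$

The controller stores $\pi$, one copy of $\mathsf{Prep}$ and $O(\log(S/\varepsilon))$ further bits. ∎

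### A.7 Proof of Theorem 4

**Part (a).** For a word $w$ of $S-2$ actions, consider an MDP with states $1,\dots,S-2$, *win* and *lose*. In state $i$, action $w_i$ moves to $i+1$, or to *win* if $i=S-2$. Every other action moves to *lose*. The states *win* and *lose* move to state 1 with probability $p$, and otherwise stay. The state *win* pays 1 and all others pay 0. This MDP is communicating, and $\rho^*\to1$ as $p\to0$.

Let $\phi_w(m)$ be the probability that the controller, at state 1 with memory $m$, goes straight through to *win*. This is the probability that it outputs $w$ when shown the states $1,\dots,S-2$ with zero rewards. Hence $\sum_w\phi_w(m)=1$ for each $m$, and some $w$ has $\max_m\phi_w(m)\le M/A^{S-2}$.

In the long run, state 1 is visited at rate at most $p$, and each win pays $1/p$ in expectation. For this $w$, the average reward is thus at most $M/A^{S-2}$. Letting $p\to0$ gives $M\ge(1-\varepsilon)A^{S-2}$.

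The second bound is the classical finite-memory limitation (Cover and Hellman 1970). Let all transitions be uniform, and put $\Delta=4\varepsilon\le1/2$. In instance $i\in\{1,2\}$, action $i$ has Bernoulli rewards of mean $(1+\Delta)/2$, and all other actions have Bernoulli rewards of mean $(1-\Delta)/2$. The two resulting chains on pairs $(s,m)$ have transition probabilities within a factor $\kappa=(1+\Delta)/(1-\Delta)\le e^{3\Delta}$ of each other.

The Markov chain tree theorem (Leighton and Rivest 1986) expresses each entry of the Cesàro limit matrix as a ratio of two sums over spanning forests. Each term is a product of fewer than $SM$ transition probabilities, and the forests depend only on the support. The long-run frequencies of action 1 in the two instances are therefore within a factor $\kappa^{2SM}$. By $\varepsilon$-optimality, they are at least $3/4$ and at most $1/4$, respectively. Hence $24\varepsilon SM\ge\ln3>1$.

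**Part (b).** Use the introductory example, started at state 0. Let $\mathcal M_+$ have $(1/p,1/q)=(3D/4,D/4)$, and let $\mathcal M_-$ have these values swapped. For $D\ge4$, both have diameter $D$.

Let $Q$ be the memory kernel of a step that stays in state 1, and let $Q'$ be that of a step that leaves it. A whole visit to state 1 acts on the memory by

$$\sum_{i\ge0}p(1-p)^iQ^iQ'=p\,(I-(1-p)Q)^{-1}Q' .$$

The entries are rational functions of $p$ that are bounded on $(0,1]$, so they are Lipschitz there. The same holds for state 2. The memory kernels of one excursion in $\mathcal M_+$ and $\mathcal M_-$ thus differ in total variation by at most $c_1/D$, where $c_1\ge1$ depends only on the controller.

Put $n=\lfloor D/(100c_1)\rfloor$ and $T=\lceil2nD\rceil$. Let $E$ be the event that the first $n$ visits to state 0 all end, and last at most $T/4$ steps in total. The controller behaves identically at state 0 in the two MDPs. Coupling the excursions therefore gives $|\Pr_+(E)-\Pr_-(E)|\le1/100$.

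The excursion lengths can be drawn in advance. They are independent, with mean $D$ and variance at most $D^2$. By Chebyshev's inequality, the first $n$ of them total at most $3T/4$ with probability at least $1-4/n$. In that case, $E$ implies that *go* is played at least $n$ times by time $T$. Its complement implies that *stay* is played at least $T/4-n-1$ times.

Let $\mathrm{gap}(s,a)\ge0$ be the slack of action $a$ in (1). Telescoping gives

$$\mathrm{Reg}(T)\ge\mathbb E\sum_{t\le T}\mathrm{gap}(s_t,a_t)-D .$$

In $\mathcal M_-$, we have $\rho^*=1/2$, and *go* has gap $D/4$. In $\mathcal M_+$, *stay* has gap $\rho^*-1/2=D/(4(1+D))$. As $D\to\infty$, it follows that

$$\frac{\mathrm{Reg}_-(T)}T\ge\frac{\Pr_-(E)}8-o(1),\qquad\frac{\mathrm{Reg}_+(T)}T\ge\frac{1-\Pr_+(E)}{16}-o(1).$$

Adding the first inequality to twice the second shows that one of the two regrets is at least $(0.99/24-o(1))T$. For large $D$, this exceeds $T/25$, and $T\ge D^2/(100c_1)$.

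**Parts (c) and (d).** For $p,\ell\in(0,1/2)$ and $q\in[0,1/2)$, define the MDP $\mathcal N(p,q,\ell)$ as follows.

- The initial state $g$ pays $1/2$. The agent may stay there or move to $b$.
- State $b$ pays 0. It moves to $g$ with probability $p$ and to $x$ with probability $q$, and otherwise stays.
- State $x$ pays 1. It moves to $g$ with probability $\ell$, and otherwise stays.

Every policy reaches $g$ from every state, so the MDP is unichain. It is communicating when $q>0$. We always have $\rho^*\ge1/2$. For fixed $p$ and $\ell=q^2$, we have $\rho^*\to1$ as $q\to0$.

Call a memory state *frozen* if the controller, at $g$ with that memory, stays at $g$ forever almost surely. This notion does not depend on the parameters. Since the memory is finite, the expected time at $g$ before leaving or freezing is at most some $K_0$, which is also independent of the parameters.

Let $\beta(p,q,\ell)$ be the probability of ever being at $g$ with frozen memory. On that event the average reward is $1/2$. In the long run, $g$ is entered at rate at most $p+q$, and $x$ has frequency at most $q/\ell$. So the expected average reward $J$ satisfies

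$$J\le\beta/2+K_0(p+q)+q/\ell\qquad\text{and}\qquad J\le1-\beta/2 .\tag{7}$$

For (c), suppose that the controller is $\varepsilon$-optimal in all these MDPs, and let $\beta_0=\beta(p,0,1/4)$. The first bound in (7) gives $1/2-\varepsilon\le\beta_0/2+K_0p$.

The probability of each finite history that avoids $x$ is continuous in $q$ and independent of $\ell$. Hence $\liminf_{q\to0}\beta(p,q,q^2)\ge\beta_0$, and the second bound in (7) gives $\beta_0/2\le\varepsilon$. Thus $1/2\le2\varepsilon+K_0p$ for every $p$, which forces $\varepsilon\ge1/4$.

For (d), suppose that the almost-sure guarantee holds with $\varepsilon<1/2$. Choose $q>0$ so small that $\rho^*-\varepsilon>1/2$ in $\mathcal N(1/4,q,q^2)$. Freezing must then have probability zero in this MDP.

Whether $\beta$ vanishes depends only on which transitions are possible. Hence $\beta(p,p,1/4)=0$ for every $p$, and (7) gives $J\le(2K_0+4)p$ in the communicating MDP $\mathcal N(p,p,1/4)$. For small $p$, this is below $1/2-\varepsilon\le\rho^*-\varepsilon$, a contradiction. ∎
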